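\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Policy Gradient Theorem for Quantiles\\ in Finite-State Discounted Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy gradient methods for a quantile of the return are usually justified by assuming that the return has a density. This can fail even with one state, and we show that the gradient of the distribution function exists without it. Consider an infinite-horizon problem with $S$ states, discount factor $\eta$, bounded rewards, and smooth stationary policies whose score is bounded by $B$. The distribution function $F$ of the return is differentiable in the policy parameter at every threshold, and
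\[
\|\nabla_\theta F\|\le C\,B\,S\,(1-\eta)^{-1/2}\,F\log(e/F).
\]
The constant $C$ is absolute, so the bound does not depend on the rewards, the transition probabilities or the number of actions. None of the last three factors can be replaced by one of smaller order. The inequality gives a simulation lemma in the Kolmogorov distance for relative perturbations of the policy or the model. We also prove the quantile gradient formula at almost every level. If the return law is singular, the quantile gradient is zero at almost every level, while the direction used by Quantile-Based Policy Optimization (QPO) can still improve the quantile.
\end{abstract}

\section{Introduction}
Policy gradient methods rest on a basic fact about discounted reinforcement learning (RL). The expected return is differentiable in the policy, and its gradient has a bound that does not involve the transition probabilities \cite{sutton}. Many decisions, however, are judged by a quantile of the return, such as a value-at-risk or a service guarantee. Jiang, Hu and Peng \cite{qpo} brought policy gradients to this criterion. They start from the identity $\nabla_\theta q=-\nabla_\theta F/f$, which relates the quantile $q$ to the distribution function $F$ and the density $f$. Their Quantile-Based Policy Optimization (QPO) moves along $-\nabla_\theta F$. Its analysis assumes a finite horizon, a density and a smooth quantile.

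In this paper, we ask whether this direction exists in the infinite-horizon discounted model, and how large it can be. There is reason for doubt. Take one state, two actions paying $0$ and $1$, and discount factor $1/2$. The return is a binary expansion with independent digits. Distinct stationary policies give mutually singular return laws, and only one of these laws has a density. Discounting offers no obvious help, because an arbitrarily late reward can decide on which side of a threshold the return falls.

We prove that the direction exists and has a bound that is uniform over models. Let the state space have $S$ elements, the rewards be bounded, and the policy be stationary and smooth with score bounded by $B$. Write $H=1/(1-\eta)$. Theorems \ref{th.exist} and \ref{th.main} show that, at every threshold $r$,
\begin{equation}\label{eq.intro}
\|\nabla_\theta F(r;\theta)\|\le C_0\,B\,S\sqrt H\;F(r;\theta)\log\frac{e}{F(r;\theta)},
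\end{equation}
with an absolute constant $C_0$. The return law may be discrete, singular or absolutely continuous. Transition probabilities may be arbitrarily small, and rewards may occur on arbitrarily many scales. There are three consequences.

First, changing every action or transition probability by a relative amount $\varepsilon\le1/2$ changes $F$ by $O(\varepsilon S\sqrt H)$, uniformly in the threshold (Theorem \ref{th.pert}). This needs only a logarithmic moment of the rewards, so it covers Cauchy rewards. Second, with finitely many actions and known bounded reward laws, the model-based estimate of $F$ is root-$n$ consistent and asymptotically Gaussian in the supremum norm (Corollary \ref{cor.est}). Earlier results of this kind assume reward densities \cite{zhang}. Third, the quantile gradient formula holds at almost every level once $1/f$ is read as the slope of the quantile function (Theorem \ref{th.quantile}). In the binary example, exact gradient ascent on the quantile does not move for almost every level and starting point, whereas the noise-free QPO iteration reaches the optimum.

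Existence of the gradient is the easy part. The main work is to remove the model from the constant in (\ref{eq.intro}). We do this by bounding the expected total variation of the conditional probability that the return ends below $r$.

\section{Related Work}
\subsection{Mean-based RL}
The likelihood ratio estimator \cite{williams}, the policy gradient theorem \cite{sutton} and the simulation lemma \cite{kearns} describe how the expected return responds to the policy and the model. Proximal policy optimization \cite{ppo} measures a policy change by probability ratios, as we do. For finite Markov chains, O'Cinneide \cite{ocinneide} showed that relative errors $\varepsilon$ in the transition probabilities cause relative errors $O(S\varepsilon)$ in the stationary distribution, however slowly the chain mixes. Theorem \ref{th.pert} is a result of the same type for the law of the discounted return.

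\subsection{Gradients of Quantiles and Distribution Functions}
Quantile sensitivities are classically derived under density assumptions \cite{hong,fu}. The analyses of QPO and its successors make such assumptions too \cite{qpo,qpo2,drm}. Differentiating a likelihood ratio up to a stopping time is a standard technique \cite{glynn}.

The closest results without a density come from fractal analysis. Hata and Yamaguti \cite{hata} showed that in the binary example the derivative of $F$ at the fair coin is a multiple of the Takagi function. Jaerisch and Sumi \cite{jaerisch} proved smooth dependence on the probabilities for independent choices among finitely many expanding maps of the line. Theorem \ref{th.exist} is an elementary counterpart for Markov decision processes, and Lemma \ref{lem.stop} adapts a familiar argument for self-similar measures \cite{feng}. The constants in these results depend on the system. For a monotone function of $T$ fair bits the total influence is $O(\sqrt T)$ \cite{odonnell}, which gives no bound as $T\to\infty$.

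\subsection{Risk-sensitive and Distributional RL}
Tracking a residual threshold is standard in threshold probability problems \cite{white}. The link between discounted returns and random affine recursions is developed in \cite{gerstenberg}. The distributional Bellman operator contracts Wasserstein distances but not the Kolmogorov distance \cite{bellemare}, which is the one that controls quantile levels. Zhang et al.\ \cite{zhang} obtain Kolmogorov error bounds and limit laws when the rewards have bounded densities. Recent work studies quantile fixed points with model-dependent constants \cite{cheng}, or smooths the quantile to make it stable \cite{alipour}.

We know of no earlier sensitivity bound for $F$ that is uniform over rewards and transition probabilities, even with one state.

Section 3 sets up the model, and Section 4 gives an unbiased gradient estimator. Section 5 contains the theorems and their proofs. Section 6 gives examples on sharpness and on the assumptions, and Section 7 lists what remains open.

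\section{Problem Formulation and Preliminaries}
\subsection{Markov Decision Process}
The state space is $\mathcal S$, the action space $\mathcal A$ is any measurable space, and $s_0$ has a fixed law. In state $s_t$ a stationary policy draws an action $a_t$, and the environment draws a reward $u_t$ and a state $s_{t+1}$. We call $\xi_t=(a_t,u_t,s_{t+1})$ a \emph{move}. Its law given $s_t=s$ is the kernel
\[
K_\theta(d\xi|s)=\pi(da|s;\theta)\,p(du,ds'|s,a).
\]
The parameter lies in an open set $\Theta\subset\R^m$ and may also enter $p$. We write $K_\theta(d\xi|s)=e^{\ell_\theta(s,\xi)}K(d\xi|s)$ for a fixed probability kernel $K$. The score of step $t$ is $\psi_t=\nabla_\theta\ell_\theta(s_t,\xi_t)$. If only the policy depends on $\theta$, then $\psi_t=\nabla_\theta\log\pi(a_t|s_t;\theta)$.

For $\eta\in(0,1)$, let $H=1/(1-\eta)$ and $R_t=\sum_{j\ge0}\eta^ju_{t+j}$. The return is $R=R_0$.

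\subsection{Mean-based Criterion}
If $|u_t|\le\bar u$ and $\|\psi_t\|\le B$, the policy gradient theorem gives
\begin{equation}\label{eq.mean}
\nabla_\theta\E_\theta[R]=\sum_{t\ge0}\eta^t\,\E_\theta[R_t\psi_t],\qquad \|\nabla_\theta\E_\theta[R]\|\le B\bar uH^2 .
\end{equation}
The factor $\eta^t$ yields both the convergence of the series and the bound.

\subsection{Quantile-based Criterion}
For $r\in\R$ and $\alpha\in(0,1)$, define
\[
F(r;\theta)=P_\theta(R\le r),\qquad q(\alpha;\theta)=\inf\{r:F(r;\theta)\ge\alpha\}.
\]
The QPO direction is $d(\theta)=-\nabla_\theta F(r;\theta)|_{r=q(\alpha;\theta)}$. Formally,
\begin{equation}\label{eq.series}
\nabla_\theta F(r;\theta)=\sum_{t\ge0}\E_\theta[\one\{R\le r\}\psi_t].
\end{equation}
Two obstacles separate (\ref{eq.series}) from (\ref{eq.mean}):
\begin{itemize}
\item The series has no discount factor, and $\sum_t\psi_t$ usually diverges along the trajectory.
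\item The natural bound on its $t$-th term involves the probability that $R$ lies within $O(\eta^t)$ of $r$. This probability can decay arbitrarily slowly as the model varies.
\end{itemize}

\section{Quantile-Based Policy Gradient without a Horizon}
In this section, we give an estimator of (\ref{eq.series}) that uses finitely many steps, and discuss its cost.

\subsection{A Stopped Estimator of REINFORCE Style}
Let $|u_t|\le\bar u$ with $\bar u>0$, and put $\bar R=\bar uH$. Define the residual threshold by
\[
r_0=r,\qquad r_{t+1}=(r_t-u_t)/\eta,
\]
so that $R\le r$ if and only if $R_t\le r_t$. Call a state $s$ \emph{frozen} if the return from $s$ equals a constant $c(s)$ almost surely. Terminal states are examples. The condition says that $|\sum_{t<n}\eta^tu_t-c(s)|\le\eta^n\bar R$ almost surely for every $n$. The laws of the first $n$ moves are equivalent for all $\theta$, so the frozen states and their values do not depend on $\theta$.

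Let $\sigma$ be the first time $t$ at which $|r_t|>\bar R$ or $s_t$ is frozen. The indicator $I=\one\{R\le r\}$ is then determined, up to a set that is null for every $\theta$. We use this version of $I$ and set
\[
D=-I\sum_{t<\sigma}\psi_t .
\]
Theorem \ref{th.exist} shows that $I$ and $D$ are unbiased for $F(r;\theta)$ and $-\nabla_\theta F(r;\theta)$. These are the two quantities used by the recursions of \cite{qpo}.

\begin{algorithm}[h]
\caption{Stopped Gradient Estimator}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Policy $\pi(\cdot|\cdot;\theta)$, threshold $r$, bound $\bar R$, and the frozen states with their values $c(\cdot)$.
\STATE {\bfseries Initialize:} Draw the initial state $s$, and set $\Psi\leftarrow0$.
\WHILE{$|r|\le\bar R$ and $s$ is not frozen}
\STATE Draw $a\sim\pi(\cdot|s;\theta)$ and observe $(u,s')$;
\STATE $\Psi\leftarrow\Psi+\nabla_\theta\log\pi(a|s;\theta)$, \ $r\leftarrow(r-u)/\eta$, \ $s\leftarrow s'$.
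\ENDWHILE
\STATE $I\leftarrow\one\{c(s)\le r\}$ if $s$ is frozen, and $I\leftarrow\one\{r>0\}$ otherwise.
\STATE {\bfseries Output:} $I$ and $D=-I\Psi$.
\end{algorithmic}
\end{algorithm}

\subsection{Computation Complexity}
Algorithm \ref{alg} must know the frozen states, although the theorems below do not need this knowledge. It takes $\sigma$ steps, and $\sigma$ has an exponential tail by Lemma \ref{lem.stop}. The scores are martingale differences, so $\E\|D\|^2\le B^2\E\sigma$. However, $\E\sigma$ has no bound in terms of $S$ and $H$ (Section \ref{sec.limits}). Inequality (\ref{eq.intro}) therefore needs a different argument.

\section{Sensitivity Analysis}
In this section, we prove that the gradient exists, bound it, and derive the consequences for quantiles.

\medskip\noindent\textbf{Assumptions:}

\textbf{A1:} The state space has $S<\infty$ elements, and the rewards are bounded.

\textbf{A2:} $\ell_\theta(s,\xi)$ is twice continuously differentiable in $\theta$. On compact subsets of $\Theta$, the functions $\ell_\theta$, $\nabla_\theta\ell_\theta$ and $\nabla^2_\theta\ell_\theta$ are bounded uniformly in $(s,\xi)$.

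\medskip
For a finite action set, A2 holds for every positive $C^2$ policy, such as a softmax network with smooth activations. It implies that $\psi_t$ has mean zero given the history up to $s_t$. Neither assumption asks for any smoothness of the return law.

\subsection{Existence of the Gradient}
\begin{lemma}\label{lem.stop}
Let A1 and A2 hold, and let $\Theta_0\subset\Theta$ be compact. There are $C,c>0$ such that $P_\theta(\sigma>t)\le Ce^{-ct}$ for all $t$, all $r$ and all $\theta\in\Theta_0$.
\end{lemma}
\begin{proof}
Choose $\delta>0$ such that, under $K$, the return from each non-frozen state has two support points at distance at least $8\delta$. Choose $n$ with $\eta^n\bar R<\delta$. For each of these finitely many points $y$, the event $|\sum_{t<n}\eta^tu_t-y|<2\delta$ has positive probability from the corresponding state. By A2 these probabilities exceed some $p_0>0$ on $\Theta_0$. For any $r$, one of the two points satisfies $|y-r|\ge4\delta$, and on its event $|r_n|>2\delta\eta^{-n}>\bar R$. The Markov property gives $P_\theta(\sigma>kn)\le(1-p_0)^k$.
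\end{proof}

\begin{theorem}\label{th.exist}
If A1 and A2 hold, then $F(r;\cdot)\in C^2(\Theta)$ for every $r$. Its gradient and Hessian are bounded on compact subsets of $\Theta$, uniformly in $r$. Moreover, $\nabla_\theta F(r;\theta)=-\E_\theta[D]$, and (\ref{eq.series}) holds with convergence uniform in $r$. In particular, $\nabla_\theta F(\cdot;\theta)$ is continuous at every point that is not an atom of the return law.
\end{theorem}
\begin{proof}
Fix $\theta_0$. The time $\sigma$ is almost surely finite under every parameter. Changing measure on each event $\{\sigma=n\}$ gives
\begin{equation}\label{eq.change}
F(r;\theta)=\E_{\theta_0}\Big[I\exp\sum_{t<\sigma}(\ell_\theta-\ell_{\theta_0})(s_t,\xi_t)\Big].
\end{equation}
For $\|\theta-\theta_0\|\le\epsilon$, the integrand and its first two derivatives are bounded by $C(1+\sigma)^2e^{C\epsilon\sigma}$. For small $\epsilon$, Lemma \ref{lem.stop} bounds the mean of this variable uniformly in $r$. Dominated convergence gives the smoothness, the bounds and $\nabla_\theta F=-\E_\theta[D]$.

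On $\{\sigma\le t\}$ the value of $I$ is known before move $t$. Hence $\E_\theta[I\psi_t]=\E_\theta[I\psi_t\one\{t<\sigma\}]$, which is $O(e^{-ct})$ uniformly in $r$. This proves (\ref{eq.series}). Each term is continuous in $r$ away from the atoms, and so is the uniform limit.
\end{proof}

\subsection{A Bound That Is Uniform over Models}
The excursions from a fixed state act on the return as independent affine maps, so we study such maps first. Let $f_n(y)=X_n+A_ny$, $n\ge1$, be independent and identically distributed (i.i.d.), with $X_n$ bounded and $0\le A_n\le\eta$. The two coefficients of a map may be dependent.

For $b\in[-\infty,\infty]$ put $f^{-1}(b)=\sup\{y\in\R:f(y)\le b\}$, with $\sup\emptyset=-\infty$. This definition also covers slope zero. Fix $b_0$ and let $b_n=f_n^{-1}(b_{n-1})$. Writing $f_1\circ\cdots\circ f_n(y)=Z_n+\Pi_ny$, we have for every real $y$
\begin{equation}\label{eq.dual}
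b_n\ge y\iff Z_n+\Pi_ny\le b_0 .
\end{equation}

The idea is as follows. Observed about once every $H$ steps, the chain $b_n$ moves geometrically away from a suitable center, apart from a few setbacks. Its outward moves therefore sweep the line only a few times. For a martingale that is a monotone function of $b_n$, inward moves balance outward moves on average. The fluctuations between observations will cost a factor $\sqrt H$.

Let $L=\lceil2H\rceil\le3H$ and $\rho=1/(2L)$. Independently of the maps, draw i.i.d.\ block lengths $G=G_1,G_2,\dots$ with
\[
P(G=L+j)=\rho(1-\rho)^{j-1},\qquad j\ge1 .
\]
Put $\tau_k=G_1+\dots+G_k$ and $g_k=f_{\tau_{k-1}+1}\circ\cdots\circ f_{\tau_k}$, and let $\bar b_k=b_{\tau_k}=g_k^{-1}(\bar b_{k-1})$. The maps $g_k$ are i.i.d., with slopes at most $\eta^L\le e^{-2}<1/6$. Translate the line so that $0$ is a median of the fixed point of $g_1$. Then
\begin{equation}\label{eq.median}
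P(g_1(0)\le0)\ge\tfrac12,\qquad P(g_1(0)\ge0)\ge\tfrac12 .
\end{equation}

Let $J(b)$ be the open interval with endpoints $b/2$ and $3b/2$, taken to be empty for $b\in\{0,\pm\infty\}$. Block $k$ is a \emph{setback} if $g_k(0)\in J(\bar b_{k-1})$. Its \emph{outward interval} is
\[
O_k=\begin{cases}(\bar b_{k-1},\bar b_k]&\text{if }0\le\bar b_{k-1}<\bar b_k,\\ (\bar b_k,\bar b_{k-1}]&\text{if }\bar b_k<\bar b_{k-1}<0,\\ \emptyset&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem.sweep}
For every finite Borel measure $\lambda$ on $\R$,
\[
\E\sum_{k\ge0}\lambda(J(\bar b_k))\le4\lambda(\R),\qquad \E\sum_{k\ge1}\lambda(O_k)\le4\lambda(\R).
\]
\end{lemma}
\begin{proof}
If block $k$ is not a setback, then $|\bar b_{k-1}-g_k(0)|\ge|\bar b_{k-1}|/2$, and hence $|\bar b_k|\ge3|\bar b_{k-1}|$. So the intervals $J(\bar b_k)$ are disjoint along any stretch without a setback. Also, $|\bar b_k|$ can decrease only at a setback, and then $O_k$ is empty. Between two such decreases the intervals $O_k$ are disjoint. If $\chi$ is the number of setbacks, both sums are therefore at most $(1+\chi)\lambda(\R)$.

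Let $p_j$ be the mass of $J(\bar b_j)$ under the law of $g_1(0)$. This is the conditional probability that block $j+1$ is a setback, and $p_j\le1/2$ by (\ref{eq.median}). Let $E_k$ be the event that none of the first $k$ blocks is a setback. The process
\[
W_k=\one_{E_k}\prod_{j<k}(1-p_j)^{-1}
\]
is a martingale with mean one. On $E_k$, disjointness gives $\sum_{j<k}p_j\le1$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we get $W_k\le4\cdot\one_{E_k}$ and $P(E_k)\ge1/4$. Thus $P(\chi=0)\ge1/4$ from every starting point. The strong Markov property gives $P(\chi\ge j)\le(3/4)^j$, so $\E[1+\chi]\le4$.
\end{proof}

Next we look inside a block. A level $y\in\R$ is \emph{touched} in the first block if $\one\{b_n\ge y\}$ is not constant on $0\le n\le G$. It is \emph{crossed} if the values at $n=0$ and $n=G$ differ. Let $Z^+=\max_{n\le G}Z_n$ and $Z^-=\min_{n\le G}Z_n$.

\begin{lemma}\label{lem.block}
Let $\nu$ be a Borel measure on $\R$ of mass at most one. Let $\lambda$ be the sum of $\nu$ and the laws of $Z^+$ and $Z^-$. For every $b_0=b$,
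\[
\E\,\nu(\text{touched levels})\le4\,\E\,\nu(\text{crossed levels})+\lambda(J(b)).
\]
\end{lemma}
\begin{proof}
We first prove two inequalities of L\'evy type:
\begin{align}
P(\max_{n\le G}b_n\ge y)&\le4P(b_G\ge y)\quad\text{for }y\ge0,\label{eq.up}\\
P(\min_{n\le G}b_n<y)&\le4P(b_G<y)\quad\text{for }y\le0.\label{eq.down}
\end{align}
For all $j\ge0$ and $k>L$,
\[
P(G-j=k\mid G>j)\ge\rho(1-\rho)^{k-1}=(1-\rho)^LP(G=k)\ge\tfrac12P(G=k).
\]
Condition on $f_1,\dots,f_j$ and on $G\ge j$. Let $h=f_{j+1}\circ\cdots\circ f_G$, which is the identity if $G=j$. By the last display and (\ref{eq.median}), each of the events $h(0)\le0$ and $h(0)\ge0$ has conditional probability at least $1/4$. If $h(0)\le0\le y\le b_j$, then $h(y)\le y\le b_j$, so $b_G\ge y$. If $b_j<y\le0\le h(0)$, then $h(y)\ge y>b_j$, so $b_G<y$. Summing over the first passage time $j$ proves (\ref{eq.up}) and (\ref{eq.down}).

Nothing is touched if $b$ is infinite. For finite $b$, it suffices to show that every $y\notin J(b)$ satisfies
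\begin{equation}\label{eq.touch}
P(y\text{ touched})\le4P(y\text{ crossed})+P(Z^+\in J(b))+P(Z^-\in J(b)),
\end{equation}
and then to integrate against $\nu$.

Let $b\ge0$. For $y>b$ use (\ref{eq.up}), and for $y\le0$ use (\ref{eq.down}). The remaining levels satisfy $0<y\le b/2$. If such a level is touched, then (\ref{eq.dual}) gives $Z_n+\Pi_ny>b$ for some $n\le G$, so $Z^+>b/2$. Either $Z^+\in J(b)$ or $Z^+>b$. The latter event means $\min_{n\le G}b_n<0$. By (\ref{eq.down}) its probability is at most $4P(b_G<0)\le4P(y\text{ crossed})$.

Let $b<0$. For $y\le b$ use (\ref{eq.down}), and for $y\ge0$ use (\ref{eq.up}). The remaining levels satisfy $b/2\le y<0$. If such a level is touched, then $Z_n+\Pi_ny\le b$ for some $1\le n\le G$, so $Z^-<b/2$. Either $Z^-\in J(b)$ or $Z^-\le b$. The latter event means $\max_{n\le G}b_n\ge0$. By (\ref{eq.up}) its probability is at most $4P(b_G\ge0)\le4P(y\text{ crossed})$.
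\end{proof}

To pass from blocks to single steps we use Davis's inequality, with the constant given in \cite{beiglbock}.

\begin{theorem}[\cite{davis,beiglbock}]\label{th.davis}
Every real martingale $W_0=0,W_1,\dots,W_n$ satisfies
\[
\E\Big(\sum_{j=1}^n(W_j-W_{j-1})^2\Big)^{1/2}\le3\,\E\max_{j\le n}|W_j|.
\]
\end{theorem}

\begin{lemma}\label{lem.var}
Let $\Phi:\R\to[0,1]$ be monotone and right-continuous, extended to $\pm\infty$ by its limits. If $N_n=\Phi(b_n)$ is a supermartingale, then
\[
\E\sum_{n\ge1}|N_n-N_{n-1}|\le700\sqrt H .
\]
\end{lemma}
\begin{proof}
Define $\nu$ by $\nu((b,b'])=|\Phi(b')-\Phi(b)|$, and put $\Delta_k=N_{\tau_k}-N_{\tau_{k-1}}$. By monotonicity there is a sign $\epsilon_k$, determined by $\bar b_{k-1}$, with $(\epsilon_k\Delta_k)^+=\nu(O_k)$. Thus
\[
|\Delta_k|=2\nu(O_k)-\epsilon_k\Delta_k .
\]
The conditional mean of $\Delta_k$ given the earlier blocks is nonpositive. Hence $|\E[\epsilon_k\Delta_k]|\le-\E\Delta_k$, and these bounds sum to at most one. Lemma \ref{lem.sweep} gives $\E\sum_k|\Delta_k|\le9$.

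Let $\omega_k$ be the maximum minus the minimum of $N_n$ over $\tau_{k-1}\le n\le\tau_k$. The levels touched in block $k$ have $\nu$-mass $\omega_k$, and the levels crossed have $\nu$-mass $|\Delta_k|$. Apply Lemma \ref{lem.block} to each block and Lemma \ref{lem.sweep} to its measure $\lambda$, which has mass at most three. This gives
\[
\E\sum_k\omega_k\le4\cdot9+4\cdot3=48 .
\]

Write the Doob decomposition as $N_n=W_n-V_n$, where $W$ is a martingale and $V$ is nondecreasing with $V_0=0$ and $\E V_\infty\le1$. The oscillations of $W$ over the blocks have expected sum at most $49$. Call a step \emph{early} if it is among the first $3L$ steps of its block. Condition on the block lengths, and apply the Cauchy--Schwarz inequality and Theorem \ref{th.davis} to the early steps of each block. We obtain
\[
\E\sum_{n\text{ early}}|W_n-W_{n-1}|\le\sqrt{3L}\cdot3\cdot49\le441\sqrt H .
\]
After its first $L$ steps, a block ends with probability $\rho$ at each step. Step $n$ can fail to be early only if its block survives this trial at each of the $2L$ preceding steps. This has probability at most $(1-\rho)^{2L}\le1/e$, and the blocks are independent of $W$. Therefore
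\[
\E\sum_n|N_n-N_{n-1}|\le\frac{441\sqrt H}{1-1/e}+1\le700\sqrt H .\qedhere
\]
\end{proof}

Let $Y=\lim_nZ_n$, with distribution function $F_Y$. By (\ref{eq.dual}) and independence,
\[
M_n=P(Y\le b_0\mid f_1,\dots,f_n)=F_Y(b_n).
\]
Put $\Lambda(x)=x\log(e/x)$ and $\Lambda(0)=0$. This function is concave and increasing on $[0,1]$, with $\Lambda(1)=1$. Let $C_0=2200$; we have not tried to optimize it.

\begin{lemma}\label{lem.tail}
$\E\sum_{n\ge1}|M_n-M_{n-1}|\le C_0\sqrt H\,\Lambda(\min\{M_0,1-M_0\})$.
\end{lemma}
\begin{proof}
Let $N$ be either of the martingales $M$ and $1-M$, and let $x=N_0$. If $x=0$ then $N$ is identically zero, so assume $x>0$. For each $w>0$, Lemma \ref{lem.var} applies to $\min\{N_n,w\}/w$. Thus $\min\{N_n,w\}$ has expected total variation at most $700w\sqrt H$, from every starting point.

Cover $[0,1]$ by the bands $[0,x]$ and $[2^{j-1}x,2^jx]$ for $1\le j\le\lceil\log_2(1/x)\rceil$. The variation of $N$ is the sum of the variations of $N$ clipped to each band. The band $[0,x]$ contributes at most $700x\sqrt H$.

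Band $j$ contributes nothing until $N$ exceeds $2^{j-1}x$. By the maximal inequality this happens with probability at most $2^{1-j}$. The entering step contributes at most $2^{j-1}x$. By the strong Markov property, the later steps contribute at most $700\cdot2^jx\sqrt H$ in conditional mean. So band $j$ contributes at most $1401x\sqrt H$, and the total is at most
\[
x\sqrt H\,\big(2101+1401\log_2(1/x)\big)\le C_0\sqrt H\,\Lambda(x).\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th.main}
Let A1 and A2 hold. Fix $\theta\in\Theta$ and $v\in\R^m$, and put $w_s=\sup_\xi|v^\top\nabla_\theta\ell_\theta(s,\xi)|$. For every $r$, with $F=F(r;\theta)$,
\[
|v^\top\nabla_\theta F(r;\theta)|\le C_0\sqrt H\;\Lambda(\min\{F,1-F\})\sum_{s\in\mathcal S}w_s .
\]
In particular, (\ref{eq.intro}) holds whenever $\|\nabla_\theta\ell_\theta\|\le B$.
\end{theorem}
\begin{proof}
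By Theorem \ref{th.exist}, $v^\top\nabla_\theta F=\sum_s\Gamma_s$, where
\[
\Gamma_s=\E_\theta\Big[I\sum_{t<\sigma}\one\{s_t=s\}\,v^\top\psi_t\Big].
\]
Fix $s$, and let $t_j\le\infty$ be the time of the $j$-th visit to $s$. By the strong Markov property, we may generate the path after $t_1$ by concatenating i.i.d.\ excursions from $s$. Excursions after the first infinite one are drawn but not used. To an excursion of length $l\in\{1,2,\dots,\infty\}$ with rewards $u'_0,u'_1,\dots$ we attach the map
\[
f(y)=\sum_{i<l}\eta^iu'_i+\eta^ly,\qquad \eta^\infty=0 .
\]
These maps are i.i.d., with bounded intercepts and slopes in $[0,\eta]$. On $\{t_1<\infty\}$ we have $R_{t_1}=Y$, so $I=\one\{Y\le b_0\}$ with $b_0=r_{t_1}$.

Let $\mathcal G_j$ be generated by the path up to $t_1$ and the first $j$ excursions. Then $\E[I|\mathcal G_j]=M_j$ on $\{t_1<\infty\}$. Let $\zeta_j$ be the value of $v^\top\nabla_\theta\ell_\theta$ at the first move of excursion $j$. It is $\mathcal G_j$-measurable, has mean zero given $\mathcal G_{j-1}$, and satisfies $|\zeta_j|\le w_s$. Since $\E\sigma<\infty$ and $\{t_j<\sigma\}\in\mathcal G_{j-1}$,
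\[
\Gamma_s=\sum_{j\ge1}\E[I\zeta_j\one\{t_j<\sigma\}]=\sum_{j\ge1}\E[(M_j-M_{j-1})\zeta_j\one\{t_j<\sigma\}].
\]
Apply Lemma \ref{lem.tail} conditionally on $\mathcal G_0$. With $U=\min\{M_0,1-M_0\}$ on $\{t_1<\infty\}$ and $U=0$ otherwise, we get $|\Gamma_s|\le C_0\sqrt H\,w_s\,\E\Lambda(U)$. Now $\E U\le\min\{F,1-F\}$, so Jensen's inequality and a sum over $s$ finish the proof.
\end{proof}

\subsection{Consequences for Quantiles}
\begin{theorem}\label{th.pert}
Let $K$ and $\tilde K$ be kernels on the same finite state space, with the same initial law and discount factor. Assume that $\int\log(1+|u|)K(d\xi|s)<\infty$ for all $s$. Assume that $\tilde K(\cdot|s)$ has a density with respect to $K(\cdot|s)$ whose logarithm takes values in an interval of length $\varepsilon_s<\infty$. Put $\kappa=C_0\sqrt H\sum_s\varepsilon_s$. Then the two distribution functions and quantiles of the return satisfy, for all $r$ and $\alpha$,
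\[
|\tilde F(r)-F(r)|\le\kappa,\qquad \frac{\tilde F(r)}{e}\le\Big(\frac{F(r)}{e}\Big)^{e^{-\kappa}},\qquad \tilde q(\alpha)\ge q\big(e(\alpha/e)^{e^{\kappa}}\big).
\]
\end{theorem}
\begin{proof}
Suppose first that the rewards are bounded. For $\theta\in\R$, let $K_\theta(\cdot|s)$ be proportional to $(d\tilde K/dK)^\theta K(\cdot|s)$. This family satisfies A2. Its score is the centered log-density, so $w_s\le\varepsilon_s$. Theorem \ref{th.main} gives $|\partial_\theta F|\le\kappa\Lambda(F)\le\kappa$, which proves the first inequality.

By (\ref{eq.change}), $F(r;\theta)$ is either zero for all $\theta$ or positive for all $\theta$. In the second case, $|\partial_\theta\log\log(e/F)|\le\kappa$. Integrating over $[0,1]$ proves the second inequality.

For unbounded rewards, keep the moves and their laws, but clip each reward to $[-n,n]$ when forming the return. The moment condition and the Borel--Cantelli lemma give $\sum_t\eta^t|u_t|<\infty$ almost surely under both kernels. The clipped returns therefore converge as $n\to\infty$. Both inequalities pass to the limit at common continuity points, and then hold for all $r$ by right-continuity. The third inequality is the second one at $r=\tilde q(\alpha)$.
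\end{proof}

For example, suppose a policy update keeps all probability ratios in $[1-\varepsilon,1+\varepsilon]$, the clipping range of the proximal variant of QPO \cite{qpo}. The theorem then applies with $\kappa=C_0S\sqrt H\log\frac{1+\varepsilon}{1-\varepsilon}$, although the two trajectory laws may be mutually singular. It also applies to an estimated model.

\begin{corollary}\label{cor.est}
Let A1 hold and $\mathcal A$ be finite, and let the law of the reward given $(s,a,s')$ be known. Estimate $p(\cdot|s,a)$ by the frequencies $\hat p$ in $n$ independent draws for each pair $(s,a)$. Let $\hat F$ be the resulting distribution function, and let $p_{\min}$ be the least positive transition probability.
\begin{enumerate}
\item[(a)] Let $\delta\in(0,1)$ and $\varepsilon=\sqrt{3\log(2S^2|\mathcal A|/\delta)/(np_{\min})}\le1/2$. With probability at least $1-\delta$, the bound $\sup_r|\hat F(r)-F(r)|\le3C_0S\sqrt H\,\varepsilon$ holds simultaneously for all stationary policies.
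\item[(b)] For a fixed stationary policy, $\sqrt n(\hat F-F)$ converges weakly in the supremum norm to a centered Gaussian process.
\end{enumerate}
\end{corollary}
\begin{proof}
Zero entries of $p$ are zero in $\hat p$. By the multiplicative Chernoff bound, with probability at least $1-\delta$ all other entries satisfy $|\hat p/p-1|\le\varepsilon$. Theorem \ref{th.pert} then applies with $\varepsilon_s=\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$, which gives (a).

For (b), take the positive transition probabilities, in affine coordinates, as the parameter. Theorem \ref{th.exist} gives $\hat F(r)-F(r)=\nabla_pF(r)^\top(\hat p-p)+O(\|\hat p-p\|^2)$ uniformly in $r$, and the gradient is bounded in $r$. The multinomial central limit theorem completes the proof.
\end{proof}

Part (b) removes the density assumption from the Kolmogorov limit theorem of \cite{zhang}. The sample size in (a) is linear in $H$, where that of \cite{zhang} is of order $H^4$. It also carries the factor $S^2/p_{\min}$, so neither bound implies the other.

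\begin{theorem}\label{th.quantile}
Let A1 and A2 hold, and fix $\theta$. At every level $\alpha$ where $q(\cdot;\theta)$ is differentiable, and hence at almost every level, $q(\alpha;\cdot)$ is differentiable at $\theta$ and
\[
\nabla_\theta q(\alpha;\theta)=\partial_\alpha q(\alpha;\theta)\,d(\theta).
\]
If the return law at $\theta$ is singular with respect to Lebesgue measure, then $\nabla_\theta q(\alpha;\theta)=0$ for almost every $\alpha$.
\end{theorem}
\begin{proof}
Write $Q=q(\cdot;\theta)$ and $q_h=q(\alpha;\theta+h)$. The gradient of $F$ is bounded uniformly in $r$, so for some $C$ and all small $h$,
\[
Q(\alpha-C\|h\|)\le q_h\le Q(\alpha+C\|h\|).
\]
This shows that $q_h\to q_0$, and it proves the formula if $Q'(\alpha)=0$.

Let $Q'(\alpha)>0$. Then $q_0$ is not an atom, since otherwise $Q$ would be constant on one side of $\alpha$. Fix $\epsilon>0$. By Theorem \ref{th.exist}, for $r$ near $q_0$ and small $h$,
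\[
|F(r;\theta+h)-F(r;\theta)+d(\theta)^\top h|\le\epsilon\|h\| .
\]
Apply this at $r=q_h$ and as $r\uparrow q_h$. It shows that $q_h$ lies between the two values $Q(\alpha+d(\theta)^\top h\pm\epsilon\|h\|)$. Since $\epsilon$ is arbitrary, the formula follows.

Finally, if $0<Q'(\alpha)<\infty$, then $P_\theta(|R-q_0|\le\delta)/(2\delta)\to1/Q'(\alpha)$ as $\delta\downarrow0$. For a singular law this ratio tends to infinity at almost every point under that law \cite[Theorem 7.15]{rudin}. As $Q$ maps the uniform law to the return law, $Q'=0$ almost everywhere.
\end{proof}

The direction $d$ remains useful when the quantile gradient vanishes.

\begin{corollary}\label{cor.qpo}
Let A1 and A2 hold. Let $\Theta_0\subset\Theta$ be compact and convex, with projection $\varphi$, and assume that the return law has no atoms for $\theta\in\Theta_0$. For sufficiently small $\gamma>0$, start in $\Theta_0$ and iterate $\theta_{k+1}=\varphi(\theta_k+\gamma d(\theta_k))$. Then $q_k=q(\alpha;\theta_k)$ increases strictly whenever $\theta_{k+1}\ne\theta_k$, and $\|\theta_{k+1}-\theta_k\|\to0$.
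\end{corollary}
\begin{proof}
Let $1/\gamma$ exceed the Hessian bound of Theorem \ref{th.exist} on $\Theta_0$. We have $F(q_k;\theta_k)=\alpha$ for all $k$, so the descent inequality for a projected gradient step gives
\[
\frac{\|\theta_{k+1}-\theta_k\|^2}{2\gamma}\le\alpha-F(q_k;\theta_{k+1})=F(q_{k+1};\theta_{k+1})-F(q_k;\theta_{k+1}).
\]
This proves the first claim, so the bounded sequence $q_k$ converges. The function $F$ is continuous in $r$ and uniformly Lipschitz in $\theta$, hence uniformly continuous on $[-\bar R,\bar R]\times\Theta_0$. The right side therefore tends to zero.
\end{proof}

\section{Examples}
In this section, the actions are $\pm1$ and $\pi(\pm1|s;\theta)=(1\pm\theta)/2$ for $\theta\in(-1,1)$. The score has modulus one at $\theta=0$, and at most two for $|\theta|\le1/2$.

\subsection{Toy Example: Binary Digits}
Take one state, reward $\one\{a=1\}$ and $\eta=1/2$. Then $R/2$ has i.i.d.\ binary digits. The return law has no atoms and has support $[0,2]$. By the law of large numbers it is singular for $\theta\ne0$.

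The $t$-th term of (\ref{eq.series}) equals $\frac12(\E[I|a_t=1]-\E[I|a_t=-1])\le0$. Keeping only $t=0$ gives
\[
-\partial_\theta F(r;\theta)\ge\tfrac12\big(F(2r;\theta)-F(2r-2;\theta)\big)>0,\qquad 0<r<2 .
\]
Hence $q(\alpha;\cdot)$ is strictly increasing. By continuity, $d$ has a positive lower bound on every compact interval $\Theta_0$. The iteration of Corollary \ref{cor.qpo} thus reaches the best point of $\Theta_0$ in finitely many steps. In contrast, Theorem \ref{th.quantile} and Fubini's theorem give $\partial_\theta q(\alpha;\theta)=0$ for almost every $(\alpha,\theta)$. Dropping the factor $1/f$, introduced in \cite{qpo} as a simplification, is here what allows the iteration to move.

The same example shows that the logarithm in (\ref{eq.intro}) is needed. At $r=2^{1-k}$ we have $F=((1-\theta)/2)^k$, so $|\partial_\theta F|=F\log_2(1/F)$ at $\theta=0$.

\subsection{Dependence on the Discount Factor: Biased Coin}
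Take one state, reward $a$ and $H\ge16$. The return has mean $\theta H$ and variance at most $H$. Chebyshev's inequality gives $F(0;-2/\sqrt H)\ge3/4$ and $F(0;2/\sqrt H)\le1/4$. At some intermediate parameter, $|\partial_\theta F(0;\theta)|\ge\sqrt H/8$. So the factor $\sqrt H$ is needed even for $S=1$.

\subsection{Dependence on the Number of States: Gambler's Ruin}
Let the action move a walk on $\{-n,\dots,n\}$ that starts at $0$ and is absorbed at the ends. The only nonzero reward is $1$, paid on first reaching $n$. Then
\[
F(0;\theta)=\Big(1+\big(\tfrac{1+\theta}{1-\theta}\big)^n\Big)^{-1},\qquad |\partial_\theta F(0;0)|=\frac n2=\frac{S-1}{4}.
\]
So the factor $S$ is needed for every discount factor.

\subsection{Limits of the Results}\label{sec.limits}
A finite state space is needed even for Theorem \ref{th.exist}. Let the walk move on $\{0,1,2,\dots\}$, start at $1$, and be absorbed with reward $1$ on reaching $0$. Then $F(0;\theta)=\max\{0,2\theta/(1+\theta)\}$, which is not differentiable at zero.

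Theorem \ref{th.pert} needs relative, rather than additive, closeness. Consider a state that pays nothing, except that with probability $\epsilon$ at each step it pays $1$ and moves to a terminal state. Then $F(0)=1$ for $\epsilon=0$, and $F(0)=0$ for every $\epsilon>0$. Telling these models apart takes order $1/\epsilon$ draws, so Corollary \ref{cor.est}(a) must depend on $p_{\min}$. In this model $\E\sigma=1/\epsilon$ at $r=0$.

\section{Conclusion}
We have proved a policy gradient theorem for the distribution function and the quantiles of the discounted return. It holds with finitely many states, bounded rewards and smooth stationary policies, and needs no density. The gradient of the distribution function has a bound that does not depend on the rewards or the transition probabilities, and each factor in that bound is needed separately.

Several questions remain. We have not shown that the product $S\sqrt H$ is sharp when both factors grow. Our Hessian bound depends on the model. We have not treated truncation at a fixed horizon, and Corollary \ref{cor.qpo} covers only the noise-free QPO iteration.

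\end{document}
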